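\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ppi}{\boldsymbol{\pi}}
\newcommand{\eeta}{\boldsymbol{\eta}}
\newcommand{\X}{(X_t)_{t\geq0}}
\newcommand{\Lp}{(L_t)_{t\geq0}}

\begin{document}

\title{\bfseries L\'evy Langevin Monte Carlo by time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
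\maketitle

\begin{abstract}\noindent
Oechsler showed that the L\'evy Langevin process on the half-line, driven by a
compound Poisson process, is positive Harris recurrent and has the prescribed
target as its only invariant distribution. We give a short, self-contained proof
of this theorem. When the noise is run backwards, the distribution function of
the target becomes a bounded martingale. Its constant mean gives invariance, and
its convergence gives uniqueness and recurrence. The proof applies to every
positive target density and every distribution of the upward jumps.
\end{abstract}

\section{Introduction}

A Markov process can be used to sample from a distribution
\(\ppi(\diff x)=\pi(x)\diff x\) if its law approaches \(\ppi\) in the long run.
In \emph{L\'evy Langevin Monte Carlo} (\textsc{llmc}), introduced by Oechsler
\cite{O}, this process solves a stochastic differential equation
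\begin{align}\label{eq_sde}
\diff X_t=\phi(X_t)\diff t+\diff L_t,
\end{align}
where \(\Lp\) is a L\'evy process and the drift \(\phi\) is fitted to \(\ppi\).
For a target on \((0,\infty)\) and a compound Poisson process with jump measure
\(\mu\) on \((0,\infty)\), the drift is
\begin{align}\label{eq_drift}
\phi(x)=-\frac{1}{\pi(x)}\int_0^x\mu((u,\infty))\,\pi(x-u)\,\diff u,\quad x>0,
\end{align}
and \(\phi(x)=0\) for \(x\leq0\). This choice makes \(\pi\) a stationary solution
of the forward equation. Since \(\phi\) may be discontinuous and unbounded, that
alone does not settle the following question:

\medskip\noindent
\textit{Is the solution of \eqref{eq_sde} recurrent, and is \(\ppi\) its one and
only invariant distribution?}

\medskip\noindent
The main theorem of \cite{O}, Theorem 3.4 there, says yes under regularity, tail
and moment conditions. Its proof combines the Foster--Lyapunov criteria of
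\cite{MT}, the distributional equation of \cite{BO}, a uniqueness argument for
that equation, and a pathwise approximation by processes with truncated jumps.
Behme and L\"utke Schwienhorst \cite{BL} follow a similar strategy for
heavy-tailed targets. In this article we prove the theorem without these tools
and without the additional conditions.

Section \ref{sec_prel} fixes the terminology. Section \ref{sec_llmc} states the
theorem, relates it to earlier work and gives two examples. The proof is in
Section \ref{sec_prf}, and Section \ref{sec_out} discusses its scope.

Our method joins two classical ideas. One is Siegmund duality \cite{S}, in the
pathwise form that Asmussen and Schock Petersen \cite{AS} gave for storage and
risk processes. The other is Gerber's martingale approach to ruin
\cite{G73,G75}. They fit together because \eqref{eq_drift} says precisely that
the distribution function of \(\ppi\), evaluated along the dual process, is a
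martingale.

\section{Preliminaries}\label{sec_prel}

\paragraph{Compound Poisson processes}
Let \(\mu\) be a measure on \((0,\infty)\) with total mass
\(|\mu|\in(0,\infty)\). The \emph{spectrally positive compound Poisson process}
with jump measure \(\mu\) is \(L_t=\sum_{i=1}^{N_t}\xi_i\). Here
\((N_t)_{t\geq0}\) is a Poisson process with rate \(|\mu|\) and jump times
\(S_1<S_2<\dots\), and the \(\xi_i\) are i.i.d.\ with law \(\mu/|\mu|\) and
independent of it. Equivalently, the pairs \((S_i,\xi_i)\) form a Poisson point
process with intensity \(\diff s\,\mu(\diff z)\). The \emph{compensation formula}
(cf.\ \cite[Sec.\ 4.3]{K}) states that for bounded predictable \(H\) the process
\begin{align}\label{eq_comp}
\int_0^t\!\!\int H(s,z)\,\mu(\diff z)\diff s-\sum_{i=1}^{N_t}H(S_i,\xi_i),
\quad t\geq0,
\end{align}
is a martingale. We also use that bounded right-continuous martingales converge
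almost surely.

\paragraph{Invariant distributions and Harris recurrence}
Let \(\X\) be a Markov process on \((0,\infty)\), and write \(\PP^y\) and
\(\EE^y\) when \(X_0=y\). The \emph{pointwise generator} is given by
\begin{align*}
\cA f(x):=\lim_{t\downarrow0}\frac{\EE^xf(X_t)-f(x)}{t}
\end{align*}
wherever the limit exists. A distribution \(\eeta\) is \emph{invariant} if
\(\int\PP^y(X_t\in\cdot\,)\,\eeta(\diff y)=\eeta\) for all \(t\geq0\). It is
\emph{infinitesimally invariant} if, for every
\(f\in\mathcal C_c^\infty(0,\infty)\), the integral \(\int\cA f\,\diff\eeta\) is
defined and equals zero.

The process is \emph{Harris recurrent} if, for some non-zero \(\sigma\)-finite
measure \(a\), each Borel set \(B\) with \(a(B)>0\) is hit almost surely from
every starting point. It is \emph{positive Harris recurrent} if it also has an
invariant distribution.

\section{L\'evy Langevin Monte Carlo}\label{sec_llmc}

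We make two assumptions.
\begin{enumerate}
\item[\textbf{(h1)}] \(\ppi(\diff x)=\pi(x)\diff x\) is a probability
distribution on \((0,\infty)\) with a Borel density
\(\pi:(0,\infty)\to(0,\infty)\).
\item[\textbf{(h2)}] \(\Lp\) is a spectrally positive compound Poisson process
with jump measure \(\mu\neq0\).
\end{enumerate}
Equation \eqref{eq_sde} is understood pathwise, as
\(X_t=X_0+\int_0^t\phi(X_s)\diff s+L_t\).

\subsection{Invariant distributions}

\begin{theorem}\label{thm_main}
Assume \textbf{(h1)} and \textbf{(h2)}, and let \(\phi\) be given by
\eqref{eq_drift}. For each starting point in \((0,\infty)\), Equation
\eqref{eq_sde} has a unique solution \(\X\). It is a Markov process on
\((0,\infty)\), and
\begin{enumerate}
\item it is positive Harris recurrent,
\item each of its invariant distributions is infinitesimally invariant,
\item it has exactly one invariant distribution, namely \(\ppi\).
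\end{enumerate}
Moreover, the law of \(X_t\) converges weakly to \(\ppi\) from every starting
point.
\end{theorem}

\begin{remark}
Theorem \ref{thm_main} contains \cite[Thm.\ 3.4]{O}. There it is also assumed
that \(\pi\) is piecewise weakly differentiable, that
\(\pi(x)\sim C\ee^{-\alpha x}\) at infinity, that
\(\ppi((0,x])\leq C'x\pi(x)\) near zero, and that \(\mu\) has a finite first
moment. For (iii) it is further assumed that \(\mu\) has compact support in
\((0,\infty)\) or that \(\pi\) is piecewise Lipschitz continuous.

Admitting starting points \(y\leq0\) adds no invariant distributions. From such a
point the solution equals \(y+L_t\) until it enters \((0,\infty)\), which it
almost surely does, and it then stays there.
\end{remark}

\begin{remark}\label{rem_source}
In the language of dam theory, \(\X\) is a storage process with release rate
\(|\phi|\), and the dual process used below is a risk process with premium rate
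\(|\phi|\). Harrison and Resnick \cite{HR76,HR78} determined the stationary law
of such a storage process and connected it with the ruin probability of the risk
process. They assume that zero can be reached in finite time, which never holds
for \eqref{eq_drift}. Brockwell, Resnick and Tweedie \cite{BRT} remove this
restriction for left-continuous rates with positive finite right limits, using
renewal theory and stochastic comparison.

The construction in Lemma \ref{lem_flow} is the usual one in that theory, and
Lemma \ref{lem_dual} is the time reversal of \cite{AS}. The idea behind Lemma
\ref{lem_mart}, to make a prescribed function of a risk reserve a martingale, is
found in \cite{G75}. We prove all three lemmas in the form we need. Our
contribution is the observation that, with the distribution function of the
target as the prescribed function, they give a direct proof of Theorem
\ref{thm_main}.
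\end{remark}

\subsection{Examples}

\begin{example}[exponential target]
Let \(\pi(x)=\ee^{-x}\) and \(\mu(\diff z)=\ee^{-z}\diff z\). Then
\(\phi(x)=-x\), and we recover the well-known stationary law of the
Ornstein--Uhlenbeck process driven by standard exponential jumps at rate one.
\end{example}

\begin{example}[heavy tail and unit jumps]
Let \(\pi(x)=(1+x)^{-2}\) and \(\mu=\delta_1\). Then \(\phi(x)=-x(1+x)\) for
\(0<x\leq1\) and \(\phi(x)=-1-1/x\) for \(x\geq1\). Theorem \ref{thm_main}
applies, whereas \cite[Thm.\ 3.4]{O} needs an exponential tail and
\cite[Thm.\ 2.2]{BL} needs unbounded jumps.
\end{example}

\section{Proof of Theorem \ref{thm_main}}\label{sec_prf}

Let \(F\) be the distribution function of \(\ppi\), with \(F=0\) on
\((-\infty,0]\) and \(F(\infty)=1\). By \textbf{(h1)} it maps \([0,\infty]\)
homeomorphically onto \([0,1]\). Set
\begin{align}\label{eq_J}
J(x):=\int\big(F(x)-F(x-z)\big)\,\mu(\diff z),\quad x\in[0,\infty].
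\end{align}
Then \(J\) is continuous, \(J(0)=J(\infty)=0\), and \(0<J\leq|\mu|F\) on
\((0,\infty)\). By Tonelli's theorem, \eqref{eq_drift} reads \(\phi=-J/\pi\).

\subsubsection*{The process and its dual}

We measure distances by the time the drift needs to cover them, and put
\begin{align*}
T(x):=\int_1^x\frac{\diff u}{|\phi(u)|}=\int_1^x\frac{\pi(u)}{J(u)}\,\diff u,
\quad x\in[0,\infty].
\end{align*}
This is finite on \((0,\infty)\), since \(J\) is positive and continuous there.
Moreover \(T(0)=-\infty\), since \(\pi/J\geq(\ln F)'/|\mu|\) almost everywhere.
Thus \(T\) is an increasing homeomorphism from \([0,\infty]\) onto
\([-\infty,T(\infty)]\). For \(t\geq0\), \(y\in(0,\infty)\) and
\(x\in[0,\infty]\) define the downward and the upward flow by
\begin{align*}
q_t(y):=T^{-1}\big(T(y)-t\big)\in(0,\infty),\qquad
p_t(x):=T^{-1}\big((T(x)+t)\wedge T(\infty)\big)\in[0,\infty].
\end{align*}

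\begin{lemma}\label{lem_flow}
For \(y\in(0,\infty)\), the function \(t\mapsto q_t(y)\) is the only solution of
\(q(t)=y+\int_0^t\phi(q(s))\diff s\). For \(x\in[0,\infty]\) and \(t\geq0\),
\begin{align}\label{eq_flow}
F(p_t(x))-F(x)=\int_0^tJ(p_s(x))\,\diff s.
\end{align}
\end{lemma}

\begin{proof}
The substitution rule holds for monotone absolutely continuous maps and
non-negative Borel integrands. In particular, for \(0<a\leq b\leq\infty\) and
Borel \(g\geq0\),
\begin{align*}
\int_a^b\frac{g(u)}{|\phi(u)|}\,\diff u=\int_{T(a)}^{T(b)}g(T^{-1}(s))\,\diff s.
\end{align*}
Taking \(g=|\phi|\), \(a=q_t(y)\) and \(b=y\) shows that \(q_t(y)\) is a
solution. Taking \(g=J\), \(a=x\) and \(b=p_t(x)\) gives \eqref{eq_flow} for
\(x>0\), because \(J/|\phi|=\pi\) and \(J(\infty)=0\). For \(x=0\) both sides of
\eqref{eq_flow} vanish.

Any solution \(q\) is absolutely continuous and decreasing. As long as it is
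positive, the substitution \(u=q(s)\) gives
\(T(y)-T(q(t))=\int_0^tq'(s)/\phi(q(s))\,\diff s=t\), that is \(q(t)=q_t(y)\).
By continuity it therefore never reaches zero.
\end{proof}

Applying Lemma \ref{lem_flow} between consecutive jumps, we see that
\eqref{eq_sde} has exactly one solution: it follows the flow \(q\), and at time
\(S_i\) it jumps from its current position \(y\) to \(y+\xi_i\). It stays in
\((0,\infty)\), and it is a time-homogeneous Markov process because \(\Lp\) has
stationary independent increments.

The \emph{dual process} \((R^x_t)_{t\geq0}\) lives on \([0,\infty]\) and does the
opposite. It starts in \(x\), follows the flow \(p\), and at time \(S_i\) it
jumps from its current position \(r\) to \((r-\xi_i)^+\). The states \(0\) and
\(\infty\) are absorbing.

\begin{lemma}\label{lem_dual}
For all \(x,y\in(0,\infty)\) and \(t\geq0\) we have
\(\PP^y(X_t\leq x)=\PP(y\leq R^x_t)\).
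\end{lemma}

\begin{proof}
For \(v,z\in(0,\infty)\), \(r\in[0,\infty]\) and \(s\geq0\) the definitions give
\begin{align*}
q_s(v)\leq r\iff v\leq p_s(r),\qquad\qquad v+z\leq r\iff v\leq(r-z)^+.
\end{align*}
Now \(X_t\) arises from \(y\) by finitely many flow steps and jumps. In the
inequality \(X_t\leq x\), move these to the right-hand side one at a time,
beginning with the last. The result is the equivalent inequality
\(y\leq\widetilde R\), where \(\widetilde R\) is built like \(R^x_t\), but from
the points \((t-S_i,\xi_i)\), \(i\leq N_t\). The reflection \(s\mapsto t-s\)
preserves the intensity \(\diff s\,\mu(\diff z)\) on \((0,t)\times(0,\infty)\),
so \(\widetilde R\) has the same law as \(R^x_t\).
\end{proof}

\begin{lemma}\label{lem_mart}
For every \(x\in(0,\infty)\) the process \((F(R^x_t))_{t\geq0}\) is a martingale,
and \(R^x_t\) converges almost surely to a limit \(R^x_\infty\in\{0,\infty\}\).
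\end{lemma}

\begin{proof}
Let \(H(s,z):=F(R^x_{s-})-F(R^x_{s-}-z)\), which is bounded and predictable. At
time \(S_i\) the process \(F(R^x)\) falls by \(H(S_i,\xi_i)\). Between jumps it
grows at rate \(J(R^x_s)=\int H(s,z)\mu(\diff z)\), by \eqref{eq_flow} and
\eqref{eq_J}. Hence \(F(R^x_t)-F(x)\) is the martingale \eqref{eq_comp}.

Being bounded, \(F(R^x_t)\) converges almost surely, and so \(R^x_t\) converges
in \([0,\infty]\). If the limit lies in \((0,\infty)\), then the jump sizes
\(\xi_i\wedge R^x_{S_i-}\) tend to zero, and hence \(\xi_i\to0\). This has
probability zero, as the \(\xi_i\) are positive and i.i.d.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm_main} (iii): Invariance and uniqueness}

\begin{proof}
Let \(x\in(0,\infty)\). By Lemma \ref{lem_dual}, Tonelli's theorem and Lemma
\ref{lem_mart},
\begin{align*}
\int\PP^y(X_t\leq x)\,\ppi(\diff y)=\int\PP(y\leq R^x_t)\,\ppi(\diff y)
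=\EE F(R^x_t)=F(x),
\end{align*}
so \(\ppi\) is invariant. The same lemmas and dominated convergence give, for
every \(y\in(0,\infty)\),
\begin{align}\label{eq_lim}
\lim_{t\to\infty}\PP^y(X_t\leq x)=\PP(R^x_\infty=\infty)=\EE F(R^x_\infty)=F(x).
\end{align}
This is the asserted weak convergence. Integrating \eqref{eq_lim} against any
invariant distribution \(\eeta(\diff y)\) yields \(\eeta((0,x])=F(x)\). Hence
\(\eeta=\ppi\).
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm_main} (i): Recurrence}

\begin{proof}
Recurrence follows from \eqref{eq_lim} by a standard argument. Fix
\(x,y\in(0,\infty)\) and \(m\in\nat\), and let \(B\) be either \((0,x]\) or
\((x,\infty)\). For \(n\geq m\) let \(A_n\) be the event that none of
\(X_m,X_{m+1},\dots,X_n\) lies in \(B\), and let \(A:=\bigcap_nA_n\). The Markov
property at time \(n\) and \eqref{eq_lim} give
\begin{align*}
\PP^y(A)\leq\lim_{k\to\infty}\EE^y\big[\bone_{A_n}\PP^{X_n}(X_k\notin B)\big]
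=(1-\ppi(B))\,\PP^y(A_n).
\end{align*}
Since \(\ppi(B)>0\), letting \(n\to\infty\) shows that \(\PP^y(A)=0\). Thus,
almost surely, \(\X\) visits both \((x,\infty)\) and \((0,x]\) at arbitrarily
late times. Having no downward jumps, it hits \(x\). So it is Harris recurrent
with \(a=\delta_x\), and positive Harris recurrent by (iii).
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm_main} (ii): Infinitesimal invariance}

\begin{proof}
By (iii) we only have to consider \(\ppi\). Let
\(f\in\mathcal C_c^\infty(0,\infty)\) and \(X_0=x\in(0,\infty)\). On
\(\{N_t=0\}\) we have \(X_t=q_t(x)\). Given \(N_t=1\), the law of \(X_t\) is that
of \(q_{t-tU}(q_{tU}(x)+\xi_1)\), with \(U\) uniform on \((0,1)\) and independent
of \(\xi_1\), and this variable tends to \(x+\xi_1\) as \(t\downarrow0\). Since
\(\PP(N_t\geq2)=O(t^2)\), we get
\begin{align*}
\EE^xf(X_t)-f(x)=\ee^{-t|\mu|}\big(f(q_t(x))-f(x)\big)
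+t\int\big(f(x+z)-f(x)\big)\mu(\diff z)+o(t).
\end{align*}
For almost every \(x\) we have \(T'(x)=1/|\phi(x)|\), and then
\(t\mapsto q_t(x)\) has derivative \(\phi(x)\) at \(t=0\). Therefore,
\(\ppi\)-almost everywhere,
\begin{align*}
\cA f(x)=\phi(x)f'(x)+\int\!\!\int_x^{x+z}f'(u)\,\diff u\,\mu(\diff z).
\end{align*}
The integral of the first term against \(\ppi\) is
\(-\int_0^\infty f'(u)J(u)\diff u\), because \(\phi\pi=-J\). That of the second
is \(\int_0^\infty f'(u)J(u)\diff u\), by Fubini's theorem and \eqref{eq_J}. Both
converge absolutely, as \(J\leq|\mu|\). Hence \(\int\cA f\,\diff\ppi=0\).
\end{proof}

\section{Outlook}\label{sec_out}

\paragraph*{Targets on the whole line}
The case of a density that is positive on all of \(\real\) is raised in
\cite[Sec.\ 5]{O}. Under \textbf{(h2)} and with \(\phi=-J/\pi\) on \(\real\),
Section \ref{sec_prf} covers it as well. One replaces the left endpoint \(0\) of
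the state space by \(-\infty\), and \((r-z)^+\) by \(r-z\).

\paragraph*{Stronger modes of convergence}
The limit \eqref{eq_lim} is a weak one and comes without a rate. Convergence in
total variation is obtained in \cite[Sec.\ 3.3]{O}, and exponential rates in
\cite{BL}, under further conditions. We have not addressed these questions.

\paragraph*{Other driving noises}
Our construction uses that the jumps are isolated in time and that \(\phi\) has
one sign. For subordinators of infinite activity, or for jumps in both
directions, the two flows and the martingale property would need a separate
justification.

\begin{thebibliography}{99}

\bibitem{AS} S. Asmussen and S. Schock Petersen.
Ruin probabilities expressed in terms of storage processes.
\emph{Adv. Appl. Probab.} 20 (1988), 913--916.

\bibitem{BL} A. Behme and C. L\"utke Schwienhorst.
L\'evy Langevin Monte Carlo for sampling from heavy-tailed target distributions.
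arXiv:2507.10320.

\bibitem{BO} A. Behme and D. Oechsler.
Invariant measures of L\'evy-type operators and their associated Markov
processes. \emph{Electron. J. Probab.} 29 (2024).

\bibitem{BRT} P. J. Brockwell, S. I. Resnick and R. L. Tweedie.
Storage processes with general release rule and additive inputs.
\emph{Adv. Appl. Probab.} 14 (1982), 392--433.

\bibitem{G73} H. U. Gerber.
Martingales in risk theory.
\emph{Mitt. Verein. Schweiz. Versicherungsmath.} 73 (1973), 205--216.

\bibitem{G75} H. U. Gerber.
The surplus process as a fair game -- utilitywise.
\emph{ASTIN Bull.} 8 (1975), 307--322.

\bibitem{HR76} J. M. Harrison and S. I. Resnick.
The stationary distribution and first exit probabilities of a storage process
with general release rule. \emph{Math. Oper. Res.} 1 (1976), 347--358.

\bibitem{HR78} J. M. Harrison and S. I. Resnick.
The recurrence classification of risk and storage processes.
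\emph{Math. Oper. Res.} 3 (1978), 57--66.

\bibitem{K} A. E. Kyprianou.
\emph{Fluctuations of L\'evy Processes with Applications}. 2nd ed., Springer,
2014.

\bibitem{MT} S. P. Meyn and R. L. Tweedie.
Stability of Markovian processes III: Foster--Lyapunov criteria for
continuous-time processes. \emph{Adv. Appl. Probab.} 25 (1993), 518--548.

\bibitem{O} D. Oechsler.
L\'evy Langevin Monte Carlo. arXiv:2303.07743. Numbering refers to the version of
March 2023.

\bibitem{S} D. Siegmund.
The equivalence of absorbing and reflecting barrier problems for stochastically
monotone Markov processes. \emph{Ann. Probab.} 4 (1976), 914--924.

\end{thebibliography}

\end{document}
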